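# A SHORT PROOF OF STRONG CONVERGENCE OF THE INERTIAL RELAXED TSENG METHOD FOR QUASIMONOTONE BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ogbuisi and Shehu for an inertial relaxed Tseng method in Hilbert spaces. As in their theorem, the lower-level mapping is Lipschitz continuous, sequentially weakly continuous and quasimonotone, the upper-level mapping is Lipschitz continuous and strongly monotone, and the bilevel solution is assumed to solve the dual lower-level problem. Weak limits are identified with one fixed test point. Strong convergence is read off from one inequality, at the steps where the distance to the solution fails to contract. No preliminary bound on the iterates, contraction lemma or convergence lemma for real sequences is needed. Quasimonotonicity and weak continuity are used only on the feasible set.

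**Keywords.** Bilevel variational inequality; Quasimonotone mapping; Strong convergence; Tseng's method.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A,F:H\to H$. The solution sets of the variational inequality for $A$ and of its dual are

$$VI(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\},\qquad S_D=\{z\in C:\langle Ax,x-z\rangle\ge0\ \ \forall x\in C\}.$$

We consider the bilevel problem

$$\text{find }\hat x\in VI(C,A)\text{ such that }\langle F\hat x,z-\hat x\rangle\ge0\quad\forall z\in VI(C,A).\tag{1.1}$$

Tseng's method [1] solves monotone Lipschitz variational inequalities with one projection per step. Boţ, Csetnek and Vuong [2] analysed a relaxed version for pseudomonotone mappings, and Liu and Yang [3] treated quasimonotone mappings with adaptive step sizes. Ogbuisi and Shehu [4] combined these ingredients with inertia and with Yamada's hybrid steepest descent step [5]. Their main result [4, Theorem 3.1] is that the iterates converge strongly to the unique solution $\hat x$ of (1.1). It assumes that $\hat x\in S_D$, that $A$ is Lipschitz continuous, sequentially weakly continuous and quasimonotone, and that $F$ is Lipschitz continuous and strongly monotone.

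After a one-step estimate, the proof in [4] has two long parts. We replace both.

The first part shows that a weak limit of approximate solutions $y_k$ belongs to $S_D$ or is a zero of $A$. It follows [3], with nested case distinctions and moving test points $x+\zeta_kAy_k/\|Ay_k\|^2$, which may leave $C$. Such test points appear in [2] and are still used in later work [6, 7]. The theorem only needs the limit to lie in $VI(C,A)$. Lemma 3.3 proves this in a few lines, with one fixed test point in $C$.

The second part bounds the iterates by induction using Yamada's contraction lemma, derives two further recursions, and applies a lemma of Saejung and Yotkaew [8] on real sequences. A recent lemma of the same kind is [9, Lemma 3.1]. We use a single recursion and examine it only at the indices where

$$\|x_{n+1}-\hat x\|^2>(1-\lambda s_n)\|x_n-\hat x\|^2.$$

Here $\lambda$ is the modulus of strong monotonicity of $F$ and $s_n$ is the upper-level step size. Along these indices the recursion gives, in turn, boundedness, a vanishing residual and convergence. At all other indices the distance to $\hat x$ contracts by definition.

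Several ingredients are borrowed, although all are proved below. The convergence of the step sizes is due to Liu and Yang [3]. Lemma 3.2 is a form of Tseng's estimate [1, 2], derived in the manner of Solodov and Svaiter [10]. Testing along a segment is Minty's classical device; see Aussel and Hadjisavvas [11] for its use with quasimonotone mappings. The final comparison with the last exceptional index adapts an idea of Maingé [12], who uses the indices at which the distance increases.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence.

**Definition 2.1.** Let $D\subseteq H$ and $L,\lambda>0$. We call $T:H\to H$

(a) *$L$-Lipschitz continuous* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in H$;

(b) *$\lambda$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\lambda\|x-y\|^2$ for all $x,y\in H$;

(c) *quasimonotone on $D$* if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$ for all $x,y\in D$;

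(d) *sequentially weakly continuous on $D$* if $Tx_k\rightharpoonup Tx$ whenever $x_k,x\in D$ and $x_k\rightharpoonup x$.

Three textbook facts are used without proof. Bounded sequences in $H$ have weakly convergent subsequences, the set $C$ is weakly closed, and the metric projection $P_C$ satisfies

$$\langle v-P_Cv,\,P_Cv-x\rangle\ge0\qquad\forall v\in H,\ x\in C.\tag{2.1}$$

## 3. Main Results

The standing assumptions are as follows.

- **(A1)** Problem (1.1) has a unique solution $\hat x$, and $\hat x\in S_D$.
- **(A2)** $A$ is $L_1$-Lipschitz continuous.
- **(A3)** $A$ is sequentially weakly continuous on $C$.
- **(A4)** $A$ is quasimonotone on $C$.
- **(A5)** $F$ is $\lambda$-strongly monotone and $L_2$-Lipschitz continuous.

These are the assumptions of [4], except that (A3) and (A4) are imposed there on all of $H$.

**Algorithm 3.1** (Ogbuisi and Shehu [4]).

*Initialization.* Fix $x_0,x_1\in H$, $\theta,\tau_1,\gamma>0$, $\mu\in(0,1)$ and $\beta\in(0,1]$. Let $\alpha_n\in(0,1)$, $\varepsilon_n>0$ and $\rho_n\ge0$ satisfy

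$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\varepsilon_n/\alpha_n\to0,\qquad\sum\rho_n<\infty.$$

*Iterative steps.* For $n\ge1$, reading a quotient with zero denominator as $+\infty$, compute:

*Step 1.* $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\varepsilon_n/\|x_n-x_{n-1}\|,\ \theta\}$.

*Step 2.* $y_n=P_C(w_n-\tau_nAw_n)$.

*Step 3.* $z_n=(1-\beta)w_n+\beta\big(y_n+\tau_n(Aw_n-Ay_n)\big)$.

*Step 4.* $x_{n+1}=z_n-\gamma\alpha_nFz_n$ and

$$\tau_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \tau_n+\rho_n\right\}.$$

**Remark 3.1.** Step 2 is printed in [4] with $Ax_n$ in place of $Aw_n$, while the proofs there use $Aw_n$. Remark 3.2 covers the printed version as well. The restriction $\gamma<2\lambda/L_2^2$ of [4] is not needed.

Put

$$s_n=\gamma\alpha_n,\qquad d_n=\|x_n-\hat x\|,\qquad r_n=\|w_n-y_n\|.$$

The symbol $o(s_n)$ denotes a real sequence whose ratio to $s_n$ tends to $0$. All we use of Step 1 is that $\|w_n-x_n\|\le\varepsilon_n=o(s_n)$.

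**Lemma 3.1.** *Under (A2), $\{\tau_n\}$ has a positive limit, and there is $q\in(0,1)$ such that $\|z_n-y_n\|\le qr_n$ for all large $n$.*

*Proof.* By (A2) and induction, $\tau_n\ge\min\{\tau_1,\mu/L_1\}$. The positive sequence $\tau_n+\sum_{k\ge n}\rho_k$ is nonincreasing, so $\{\tau_n\}$ has a positive limit. By Steps 3 and 4,

$$\|z_n-y_n\|=\|(1-\beta)(w_n-y_n)+\beta\tau_n(Aw_n-Ay_n)\|\le\Big(1-\beta+\beta\mu\frac{\tau_n}{\tau_{n+1}}\Big)r_n,$$

and the factor in parentheses tends to $1-\beta(1-\mu)<1$. $\square$

**Lemma 3.2.** *Under (A1) and (A2), there is $\kappa>0$ such that, for all large $n$,*

$$\beta\tau_n\langle Ay_n,y_n-x\rangle\le\langle w_n-z_n,y_n-x\rangle\qquad\forall x\in C,\tag{3.1}$$

$$\|z_n-\hat x\|^2\le d_n^2-2\kappa r_n^2+o(s_n)(1+d_n^2).\tag{3.2}$$

*Proof.* Step 3 reads $w_n-z_n=\beta(w_n-\tau_nAw_n-y_n)+\beta\tau_nAy_n$, so (3.1) follows from (2.1). Since $\hat x\in S_D$, taking $x=\hat x$ gives $\langle w_n-z_n,y_n-\hat x\rangle\ge0$. Expanding both $\|z_n-\hat x\|^2$ and $\|w_n-\hat x\|^2$ about $y_n$, we obtain

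$$\begin{aligned}\|z_n-\hat x\|^2&=\|w_n-\hat x\|^2-r_n^2+\|z_n-y_n\|^2-2\langle w_n-z_n,y_n-\hat x\rangle\\&\le(d_n+\varepsilon_n)^2-(1-q^2)r_n^2.\end{aligned}$$

As $2d_n\le1+d_n^2$, this gives (3.2) with $2\kappa=1-q^2$. $\square$

**Lemma 3.3.** *Assume (A3) and (A4). If $y_k\in C$, $y_k\rightharpoonup z$ and $\limsup_k\langle Ay_k,y_k-x\rangle\le0$ for every $x\in C$, then $z\in VI(C,A)$.*

*Proof.* We have $z\in C$. Suppose that $\langle Az,z-x\rangle>0$ for some $x\in C$. By (A3), we can fix $t\in(0,1)$ so small that $u=z+t(x-z)\in C$ satisfies $\langle Au,z-x\rangle>0$. Then

$$\langle Au,y_k-u\rangle\to t\langle Au,z-x\rangle>0,$$

so (A4) gives $\langle Ay_k,y_k-u\rangle\ge0$ for large $k$. Hence, by (A3),

$$\langle Ay_k,y_k-x\rangle\ge\langle Ay_k,u-x\rangle\to(1-t)\langle Az,z-x\rangle>0,$$

a contradiction. $\square$

**Theorem 3.1.** *Under (A1)–(A5), the iterates $x_n$ of Algorithm 3.1 converge in norm to $\hat x$.*

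*Proof.* Put $b_n=\langle F\hat x,\hat x-z_n\rangle$. By (3.2), $\|z_n-\hat x\|=O(1+d_n)$. Since $F$ is Lipschitz continuous, $|b_n|$ and $\|Fz_n\|$ are also $O(1+d_n)$. For large $n$ we have $1-2\lambda s_n\ge\frac12$, so strong monotonicity and (3.2) give

$$\begin{aligned}d_{n+1}^2&=\|z_n-\hat x\|^2-2s_n\langle Fz_n,z_n-\hat x\rangle+s_n^2\|Fz_n\|^2\\&\le(1-2\lambda s_n)\|z_n-\hat x\|^2+2s_nb_n+s_n^2\|Fz_n\|^2\\&\le(1-2\lambda s_n)d_n^2-\kappa r_n^2+2s_nb_n+o(s_n)(1+d_n^2).\end{aligned}\tag{3.3}$$

Let

$$J=\{n:\ d_{n+1}^2>(1-\lambda s_n)d_n^2\}.$$

If $J$ is finite, then eventually $d_{n+1}^2\le e^{-\lambda s_n}d_n^2$, and $d_n\to0$ because $\sum s_n=\infty$. So let $J$ be infinite. For large $n\in J$, (3.3) yields

$$\lambda d_n^2+\kappa\frac{r_n^2}{s_n}\le2b_n+o(1)(1+d_n^2).\tag{3.4}$$

In this paragraph all bounds and limits are taken along $J$. Since $b_n=O(1+d_n)$, inequality (3.4) shows first that $d_n$ is bounded, and then that $r_n^2=O(s_n)\to0$. Thus $z_n$ is bounded, and Lemma 3.1 gives $z_n-y_n\to0$ and $w_n-z_n\to0$. As $\tau_n$ has a positive limit, (3.1) implies

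$$\limsup\,\langle Ay_n,y_n-x\rangle\le0\qquad\forall x\in C.$$

Choose a subsequence of $J$ on which $b_n$ tends to its upper limit and $z_n$ converges weakly, say to $z$. On this subsequence $y_n\rightharpoonup z$, so $z\in VI(C,A)$ by Lemma 3.3. By (1.1),

$$\limsup b_n=\langle F\hat x,\hat x-z\rangle\le0.$$

Now (3.4) gives $d_n\to0$ along $J$, and then (3.3) gives $d_{n+1}\to0$ along $J$.

Finally, for $m>\min J$, let $j(m)$ be the largest element of $J$ less than $m$. Then $j(m)\to\infty$. Since $d_{n+1}\le d_n$ for $n\notin J$, we conclude that $d_m\le d_{j(m)+1}\to0$. $\square$

**Remark 3.2.** Theorem 3.1 also holds when Step 2 is $y_n=P_C(w_n-\tau_nAx_n)$. Lemmas 3.1 and 3.3 do not depend on Step 2. Inequality (3.1) now holds with $w_n-z_n+e_n$ in place of $w_n-z_n$, where

$$e_n=\beta\tau_n(Aw_n-Ax_n),\qquad\|e_n\|\le\tau_nL_1\varepsilon_n=o(s_n).$$

The bound for $\|z_n-\hat x\|^2$ therefore gains the term

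$$2\|e_n\|\,\|y_n-\hat x\|\le2\|e_n\|(r_n+d_n+\varepsilon_n)=o(s_n)(1+d_n^2+r_n^2),$$

so (3.2) remains true with $\kappa$ halved. Since $e_n\to0$, the proof of Theorem 3.1 applies unchanged.

## 4. An Example

The following example satisfies (A1)–(A5) but not the hypotheses of [4].

**Example 4.1.** Let $C$ be the closed unit ball of $H=\ell^2$, let $e$ be a unit vector, and put

$$Fx=x,\qquad Ax=g(x)P_Cx,\qquad g(x)=\cos\big(\tfrac\pi2\langle x,e\rangle\big).$$

Condition (A5) is clear, and (A2) holds because $g$ and $P_C$ are bounded and Lipschitz continuous. On $C$ we have $Ax=g(x)x$ with $g$ nonnegative and weakly continuous. This gives (A3), (A4) and $0\in S_D$.

Testing the variational inequality at $0$ shows that each solution $z$ satisfies $g(z)\|z\|^2=0$. Hence $VI(C,A)=\{0,e,-e\}$, and (A1) holds with $\hat x=0$. By Theorem 3.1, $x_n\to0$.

However, $A$ is not quasimonotone on $H$: for $x=e/2$ and $y=2e$ we have $\langle Ax,y-x\rangle>0>\langle Ay,y-x\rangle$.
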